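\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Hx}{{\mathcal{H}_\cX}}
\newcommand{\Hy}{{\mathcal{H}_\cY}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hb}{\widehat{b}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\hm}{\widehat{m}}
\newcommand{\hr}{\widehat{r}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\eq}[1]{Eq.~(\ref{#1})}

\title{Kernel Bayes' Rule: Optimal Rates,\\ Uniformly over Priors and over Time}
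\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The consistency theorem of Fukumizu, Song and Gretton for kernel Bayes' rule is strengthened. That theorem treats one update, with a fixed prior and independent training data, and turns an error $n^{-\alpha}$ in the prior into an error $n^{-8\alpha/27}$ in the posterior. For the same estimator, a faster rate is proved that holds for dependent data and simultaneously over priors. The rate improves with the smoothness of the likelihood, up to $n^{-\min\{\alpha,2/5\}}$ at a given observation, and it is shown to be minimax optimal over a range of smoothness classes. With a smooth likelihood the prior need not have a density. Finally, under a mixing condition on the hidden chain, the kernel Bayes filter trained on a single trajectory converges uniformly over all times and all observation sequences. For smooth likelihoods it does so at the optimal rate of a single update.
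\end{abstract}

\section{Introduction}

A positive definite kernel represents a probability by one element of a reproducing kernel Hilbert space (RKHS), called its kernel mean. Marginalization and conditioning then become linear operations that can be estimated from samples \cite{Song2009}. Fukumizu, Song and Gretton \cite{FSG} combined these operations into {\em kernel Bayes' rule} (KBR), which estimates the kernel mean of the posterior
\[
 q(x|y)=\frac{p(y|x)\pi(x)}{q_\cY(y)}
\]
from an estimate of the kernel mean of the prior $\pi$ and a sample of $n$ pairs that share the likelihood $p(y|x)$.

Their main theorem \cite[Theorem 3.5]{FSG} assumes an i.i.d.~sample, a range condition on the prior, and a range condition on the posterior expectation. It states that a prior error $O_p(n^{-\alpha})$ leads to a posterior error $O_p(n^{-8\alpha/27})$. The principal application of KBR, filtering, lies outside this theorem. There the training sample is a trajectory of a Markov process, and each output becomes the next input. Even if the dependence is ignored, composing the bounds of \cite{FSG} gives an exponent of at most $\frac{4}{27}(\frac{16}{81})^{t-1}$ after $t$ observations.

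In this paper, we prove a consistency theorem for the original estimator that can be applied any number of times. Our results are the following.
\begin{itemize}
\item Theorem \ref{thm:main} holds for dependent samples, on a single event for all priors of a class. It contains the hypotheses of \cite{FSG} as a special case, with the exponent $4\alpha/9$. It also quantifies the gain from smoothness of the likelihood. In the smoothest case the prior error passes to the posterior with no loss in the exponent, and the range condition on the prior can be removed (Theorem \ref{thm:rough}).
\item When the evidence $q_\cY$ is bounded below relative to the training distribution of $y$, we give matching lower bounds in the supremum norm, at a point, and in $L^2$ (Theorem \ref{thm:lower}).
\item If the transition density is smooth and bounded below, the error of the KBR filter is polynomially small in $n$, uniformly over all times and all observation sequences (Theorem \ref{thm:filter}). With a smooth likelihood and the posterior smoothness assumed in \cite{FSG}, the rate is $n^{-1/3}$, and no method improves on it (Theorem \ref{thm:filterlower}).
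\end{itemize}

The closest later analysis of KBR is that of Xu, Chen, Doucet and Gretton \cite{Xu2022}, who study the variant with truncated weights proposed in \cite{SongZhuRen}. Their bound concerns one update with i.i.d.~data, and it also loses a fixed fraction of the exponent; we compare the rates in Section \ref{sec:consistency}. One update is an instance of regression under target shift. For that problem, optimal rates are proved in \cite{Gogolashvili} with known weights, and in \cite{LiuGuo} with weights estimated from a sufficiently large separate sample. The rates of ordinary kernel regression \cite{CDV,BlanchardMucke} and of conditional kernel means \cite{Li2022} are the benchmark that we attain.

Error bounds uniform in time are known for other approximate filters. These include particle filters \cite{LeGlandOudjane}, filters that approximate densities from function evaluations \cite{Cantelobre}, a kernel filter for models that can be simulated \cite{Connault}, and plug-in filters with finitely many states \cite{DeCastro}. The prediction step of a Monte Carlo variant of the KBR filter is analyzed in \cite{Kanagawa}. We know of no time-uniform bound for the KBR filter itself. Its iterates are signed and unnormalized, and they all depend on the same training sample. We show that they stay close to a sequence of exact posteriors with data-dependent priors, to which the usual stability argument \cite{AtarZeitouni,LeGlandOudjane} applies.

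Section \ref{sec:prelim} fixes the notation. Section \ref{sec:KBR} states the results for one update, and Section \ref{sec:seq} those for filtering. Section \ref{sec:example} gives a class of models that satisfy the assumptions. All proofs are in Section \ref{sec:proof}.

\section{Preliminaries: kernel means and dependent samples}
\label{sec:prelim}

Let $k_\cX$ and $k_\cY$ be measurable positive definite kernels on $\cX$ and $\cY$, with separable RKHSs $\Hx$ and $\Hy$. The kernels are bounded, and we scale them so that $k_x=k_\cX(\cdot,x)$ and $k_y=k_\cY(\cdot,y)$ have norm at most one. The RKHS norm then dominates the supremum norm. Unmarked norms are Hilbert space or operator norms, and the zeroth power of an operator is the identity $I$. For a finite measure $\mu$ we write $\mu[\varphi]=\int\varphi\,d\mu$. The kernel mean of a measure $\Pi$ on $\cX$ is $m_\Pi=\int k_x\,d\Pi(x)$.

Let $(X,Y)$ have law $P$, marginals $P_X,P_Y$, and conditional law $P_{Y|x}$. The uncentered covariance operators, denoted by $C_{XX}$ and $C_{YY}$ in \cite{FSG}, are
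\[
 C=E[k_X\otimes k_X],\qquad B=E[k_Y\otimes k_Y].
\]
Note that $\|C^{1/2}u\|=\|u\|_{L^2(P_X)}$ for $u\in\Hx$, and that $Cu$ is the kernel mean of the measure $uP_X$.

The training sample consists of pairs $(X_1,Y_1),\dots,(X_n,Y_n)$, each with law $P$. Its empirical measure is $P_n$, and $\hC=\frac1n\sum_i k_{X_i}\otimes k_{X_i}$. Throughout, $M\ge1$ is a constant. In place of independence we assume:
\begin{description}
\item[(D)] $\mathrm{Var}(P_n[\varphi])\le M P[\varphi^2]/n$ for every bounded measurable $\varphi$.
\end{description}
This holds for i.i.d.~samples, and for stationary sequences with summable $\rho$-mixing coefficients. Expansion in an orthonormal basis extends (D) to bounded functions $\Phi$ with values in a separable Hilbert space:
\begin{equation}\label{eq:var}
 E\|(P_n-P)[\Phi]\|^2\le MP[\|\Phi\|^2]/n .
\end{equation}

We say that a statement involving a constant $K$ holds {\em with high probability} if the following is true. For every $\eta\in(0,1)$ there are $K$ and $n_0$, depending only on $\eta$, $M$ and the exponents introduced below, such that for $n\ge n_0$ the statement holds on an event of probability at least $1-\eta$ determined by the training sample.

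\section{Convergence of kernel Bayes' rule}
\label{sec:KBR}

\subsection{The estimator}

A {\em prior} is a finite nonzero measure $\Pi$ on $\cX$. We do not normalize it, as the posterior does not depend on its mass. Let $Q(dx,dy)=P_{Y|x}(dy)\Pi(dx)$, with marginal $Q_\cY$ and posterior $Q_{\cX|y}$. Given $f\in\Hx$, the target is the posterior expectation
\[
 h(y)=\int f\,dQ_{\cX|y}.
\]
Put $A=Q[k_y\otimes k_y]$ and $b=Q[f(x)k_y]$; these are $C_{WW}$ and $C_{WZ}f$ in \cite{FSG}. If $h\in\Hy$, then $b=Ah$, because $Q[fg]=Q[hg]$ for all $g\in\Hy$.

Let $\hm\in\Hx$ be an estimate of $m_\Pi$, and let $\eps_n,\delta_n>0$. KBR first forms the signed measure
\[
 \hQ=\frac1n\sum_{i=1}^n\hr(X_i)\,\delta_{(X_i,Y_i)},\qquad \hr=(\hC+\eps_nI)^{-1}\hm .
\]
With $\hA=\hQ[k_y\otimes k_y]$ and $\hb=\hQ[f(x)k_y]$, it estimates $h$ by
\begin{equation}\label{eq:KBR}
 \hh=\hA(\hA^2+\delta_nI)^{-1}\hb .
\end{equation}
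The value $\hh(y)$ is linear in $f$, so $\hh(y)=\la f,\mathrm{KBR}_y(\hm)\ra$ for an element $\mathrm{KBR}_y(\hm)$ of $\Hx$. This element is the estimator of the posterior kernel mean defined in \cite{FSG}. It is computed by \cite[Proposition 3.4]{FSG} with the weights $\hr(X_i)/n$.

\subsection{Consistency, uniformly over priors}
\label{sec:consistency}

Fix exponents
\[
 0<\alpha\le\tfrac12,\quad \tfrac12\le\tau\le1,\quad 0\le\beta\le1-\tau,\quad
 0\le\sigma\le1,\quad 0<\nu\le2,\quad 0<\theta\le1 .
\]
For $\|f\|\le1$, let $\cF_f$ be the set of functions on $\cX\times\cY$ consisting of $f(x)$ and of all $g'(y)$ with $\|g'\|_\Hy\le1$. We call the pair $(\Pi,f)$ {\em admissible} if $\|f\|\le1$ and the following hold.
\begin{description}
\item[(P)] $\Pi=rP_X$, where $r=C^\beta w$ for some $w\in\Hx$ with $\|w\|\le M$.
\item[(S)] $h=A^\nu w'$ for some $w'\in\Hy$ with $\|w'\|\le M$.
\item[(L)] $|E[u(X)\varphi(X,Y)g(Y)]|\le M\|C^\tau u\|\,\|A^\sigma g\|$ for all $u\in\Hx$, $\varphi\in\cF_f$ and $g\in\Hy$.
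\item[(E)] Either $\theta=1$, or both $B\le MA$ and $\mathrm{Tr}[B(B+tI)^{-1}]\le Mt^{-\theta}$ for $0<t\le1$.
\end{description}
Statements about $h$ refer to the version in (S).

Conditions (P) and (S) are the range conditions of \cite{FSG}. The other two impose nothing at their weakest values: (E) is void for $\theta=1$, and (L) with $(\tau,\sigma)=(\frac12,0)$ follows from the Cauchy--Schwarz inequality. The same inequality gives (L) with $(\tau,\sigma)=(\frac12,\frac12)$ whenever $B\le MA$, which is the case if $P_Y\le MQ_\cY$. Larger values of $\tau$ and $\sigma$ express smoothness of the likelihood in $x$ and in $y$, respectively. Define
\begin{equation}\label{eq:exponents}
 \kappa=\frac{\beta+\tau}{\beta+1}\cdot\frac{\nu}{\nu+1-\sigma},\qquad
 \gamma_*=\frac{\nu}{2\nu+1+\theta},\qquad
 \gamma=\min\{\gamma_*,\kappa\alpha\}.
\end{equation}
Here $\gamma_*$ is the exponent of kernel regression in RKHS norm \cite{BlanchardMucke}, and $\kappa\le1$ is the fraction of $\alpha$ that survives an update.

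\begin{thm}\label{thm:main}
Assume (D), and let $\eps_n=n^{-\alpha/(1+\beta)}$ and $\delta_n=n^{-2\gamma/\nu}$. With high probability, simultaneously for all admissible $(\Pi,f)$ and all $\hm\in\Hx$ with
\begin{equation}\label{eq:prior}
 \|\hm-m_\Pi\|\le Mn^{-\alpha},
\end{equation}
we have
\[
 \sup_{y\in\cY}|\hh(y)-h(y)|\le\|\hh-h\|_\Hy\le Kn^{-\gamma}.
\]
If $\sigma\le1/2$ and $\nu\le3/2$, we also have $\|\hh-h\|_{L^2(Q_\cY)}\le Kn^{-\gamma(2\nu+1)/(2\nu)}$.
\end{thm}

Both $\Pi$ and $\hm$ may thus depend on the sample in any way. If $(\Pi,f)$ is admissible for all $\|f\|\le1$, with one version of the posterior, the supremum over $f$ gives
\begin{equation}\label{eq:mean}
 \sup_{y\in\cY}\|\mathrm{KBR}_y(\hm)-m_{Q_{\cX|y}}\|\le Kn^{-\gamma}.
\end{equation}
The regularization constants do not involve $M$, so an assumption $\|\hm-m_\Pi\|=O_p(n^{-\alpha})$ yields the same rates in the $O_p$ sense. At a single observation the rate can be faster.

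\begin{thm}\label{thm:point}
Assume (D) and $\theta<2\nu$. Fix $y\in\cY$ and an admissible $(\Pi,f)$ with $B\le MA$. Let
\[
 \gamma_0=\min\Bigl\{\frac{\nu}{2\nu+1},\kappa\alpha\Bigr\},\qquad
 \eps_n=n^{-\alpha/(1+\beta)},\qquad\delta_n=n^{-2\gamma_0/\nu}.
\]
With high probability, $|\hh(y)-h(y)|\le Kn^{-\gamma_0}$ for all $\hm$ satisfying \eq{eq:prior}.
\end{thm}

Table \ref{tbl:rates} compares the exponents with \cite[Theorem 3.5]{FSG}, where $\beta=1/2$ and $\nu=2$. For general $\beta\le1/2$ and $\nu\le2$, and with no assumption beyond (P) and (S), the exponents of Theorem \ref{thm:main}, of \cite[Theorem 6.4]{FSG}, and of \cite{Xu2022} are respectively
\[
 \frac{2\beta+1}{2\beta+2}\cdot\frac{\nu}{\nu+1}\,\alpha,\qquad
 \frac{2\beta+1}{2\beta+2}\cdot\frac{\nu}{\nu+5/2}\,\alpha,\qquad
 \frac{\beta}{\beta+1}\cdot\frac{\nu}{\nu+1}\,\alpha .
\]
The first is always the largest. The third is proved for $\nu\le1/2$, with both (S) and the error in Hilbert--Schmidt form. The hypothesis of the $L^2$ result \cite[Theorem 3.6]{FSG} gives (S) with $\nu=3/2$, so its exponent $\alpha/3$ becomes $8\alpha/15$.

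\begin{table}[t]
\centering
\begin{tabular}{l|c|cc}
\hline
 & $(\beta,\tau,\sigma)$ & all $y$ & fixed $y$\\
\hline
Bound of \cite{FSG} & $(\frac12,\frac12,0)$ & $8\alpha/27$ & $8\alpha/27$\\
Same hypotheses & $(\frac12,\frac12,0)$ & $4\alpha/9$ & $4\alpha/9$\\
\hline
Evidence bounded below & $(\frac12,\frac12,\frac12)$ & $8\alpha/15$ & $8\alpha/15$\\
Likelihood smooth in $x$ & $(0,1,\frac12)$ & $\min\{4\alpha/5,1/3\}$ & $4\alpha/5$\\
Smooth in $x$ and $y$ & $(0,1,1)$ & $\min\{\alpha,1/3\}$ & $\min\{\alpha,2/5\}$\\
\hline
\end{tabular}
\caption{Exponents for $\nu=2$ and $\theta=1$. The last three rows assume $B\le MA$ and are minimax optimal.}\label{tbl:rates}
\end{table}

We next remove (P). Since $\Pi$ may now be singular with respect to $P_X$, we need a form of (L) that concerns every $x$.
\begin{description}
\item[(L$^*$)] For $\varphi\in\cF_f$ and $g\in\Hy$, the function $T_{\varphi,g}(x)=\int\varphi(x,y)g(y)\,dP_{Y|x}(y)$ belongs to $\Hx$, and $\|T_{\varphi,g}\|\le M\|Ag\|$.
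\end{description}
This implies (L) with $\tau=\sigma=1$, because $E[u\varphi g]=\la Cu,T_{\varphi,g}\ra$. Put
\[
 a_\Pi(\eps)=\eps\|(C+\eps I)^{-1}m_\Pi\| .
\]
If $C$ is injective, the spectral theorem gives $a_\Pi(\eps)\to0$ as $\eps\to0$ for {\em every} prior.

\begin{thm}\label{thm:rough}
Let $\delta_n=n^{-2\gamma_*/\nu}$. Consider probabilities $\Pi$ and functions $\|f\|\le1$ that satisfy (S), (L$^*$) and (E).
\begin{enumerate}
\item[(a)] Assume (D), and let $\eps_n=n^{-\gamma_*}$. With high probability, simultaneously for all such $(\Pi,f)$ and all $\hm$,
\[
 \|\hh-h\|_\Hy\le K\bigl(\|\hm-m_\Pi\|+a_\Pi(\eps_n)+n^{-\gamma_*}\bigr)
\]
whenever the right hand side is at most one.
\item[(b)] Suppose that the sample is i.i.d., that $\hm$ is independent of it with $\|\hm-m_\Pi\|=O_p(n^{-\alpha})$, and that $\Pi=rP_X$ with $r\in L^2(P_X)$. If $\theta<1$, suppose also that $P_{Y|x}\le MP_Y$ for all $x$. Then, with $\eps_n=n^{-2\alpha}$,
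\[
 \|\hh-h\|_\Hy=O_p(n^{-\min\{\alpha,\gamma_*\}}).
\]
\end{enumerate}
\end{thm}

In (a) the regularization constants do not depend on the prior or on the accuracy of $\hm$. In (b) a square integrable density ratio gives the same rate as a smooth one.

\subsection{Optimality of the rates}

If $\sigma\ge1/2$, then (L) also holds with $\sigma=1/2$ after enlarging $M$. For $\nu\le3/2$, Theorem \ref{thm:main} then gives the $L^2$ exponent
\[
 \gamma_2=\min\Bigl\{\frac{\nu+1/2}{2\nu+1+\theta},\ \frac{\beta+\tau}{\beta+1}\,\alpha\Bigr\}.
\]
For the lower bounds, let $\cX=[-1,1]^2$, let $\cY$ be the closed unit ball of $\ell^2$ with first basis vector $e_1$, and take
\begin{equation}\label{eq:linear}
 k_\cX(x,x')=\frac{1+x\cdot x'}{3},\qquad k_\cY(y,y')=\frac{1+y\cdot y'}{2},\qquad f(x)=\frac{x_1}{\sqrt3}.
\end{equation}

\begin{thm}\label{thm:lower}
Let $\sigma\ge1/2$ and $\nu\ge1-\sigma$. There are $M,c>0$ with the following property. Let $n\ge1$, and let $\tilde h$ be any estimator computed from $\hm$ and an i.i.d.~sample of size $n$. For each of the inequalities
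\begin{gather*}
 \|\tilde h-h\|_{L^\infty(Q_\cY)}\ge cn^{-\gamma},\qquad
 |\tilde h(e_1)-h(e_1)|\ge cn^{-\gamma_0},\\
 \|\tilde h-h\|_{L^2(Q_\cY)}\ge cn^{-\gamma_2},
\end{gather*}
there are $P$, $\Pi$ and a nonrandom $\hm$ such that $(\Pi,f)$ is admissible, $Q_\cY=P_Y$, \eq{eq:prior} holds, and the inequality has probability at least $1/8$. For the second inequality, $e_1$ is an atom of $Q_\cY$.
\end{thm}

\section{Sequential inference with kernel Bayes' rule}
\label{sec:seq}

\subsection{Application to filtering over an unbounded horizon}

Let $(X_i)$ be a stationary Markov chain with marginal $P_X$ and transition density $q(x'|x)$ with respect to $P_X$. Given the chain, the $Y_i$ are independent with densities $p(y|X_i)$. The training data are $(X_i,Y_i)_{i\le n}$ and $X_{n+1}$. Put
\[
 C_+=E[k_{X_2}\otimes k_{X_1}],\qquad \hC_+=\frac1n\sum_{i=1}^nk_{X_{i+1}}\otimes k_{X_i}.
\]
Write $\Pi^y$ for the probability proportional to $p(y|x)\Pi(dx)$. Given an initial prior $\Pi_1$ and an arbitrary sequence $\ty_1,\ty_2,\dots$ in $\cY$, the exact filter is
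\[
 \mu_t=\Pi_t^{\ty_t},\qquad \Pi_{t+1}=\Bigl(\int q(\cdot|x)\,d\mu_t(x)\Bigr)P_X .
\]
The KBR filter starts from an estimate $\hu_1$ of $m_{\Pi_1}$ and iterates
\begin{equation}\label{eq:filter}
 \hm_t=\mathrm{KBR}_{\ty_t}(\hu_t),\qquad \hu_{t+1}=\hC_+(\hC+\eps_n'I)^{-1}\hm_t .
\end{equation}
This is the recursion of \cite[Section 4.3]{FSG}, except that we allow $\eps_n'\ne\eps_n$. It involves no truncation or normalization of the weights, and no sample splitting.

Fix $q_0>0$ and $\omega\in[0,1]$.

\medskip\noindent{\bf Assumption (F)}
\begin{enumerate}
\item $q(x'|x)\ge q_0$ for all $x,x'$. There is a linear operator $D$ on $\Hx$ such that $Dk_x=q(\cdot|x)$ for all $x$, and $\|Dv\|\le M\|C^\omega v\|$ for all $v$.
\item Let $\cP$ consist of $\Pi_1$ and of all priors $(Dv)P_X$ with $\|v\|\le2$ and $Dv\ge q_0/2$. For every $\Pi\in\cP$, we have $0<\int p(y|x)\,d\Pi(x)<\infty$ for all $y$, and $(\Pi,f)$ is admissible for all $\|f\|\le1$, with the version $h(y)=\Pi^y[f]$.
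\item For $\Pi\in\cP$ and $y\in\cY$, $m_{\Pi^y}=C^{1-\omega}w$ for some $\|w\|\le M$.
\end{enumerate}
The third condition is void for $\omega=1$. For $\omega=0$ it holds if the posterior densities with respect to $P_X$ are bounded in $\Hx$.

\begin{thm}\label{thm:filter}
Assume (F) and $\alpha+\omega\gamma\le1/2$, and choose $\eps_n,\delta_n$ as in Theorem \ref{thm:main}. For every $\eta\in(0,1)$ there are $c_0,K,n_0$, depending only on $\eta,M,q_0$ and the exponents, such that the following holds for $n\ge n_0$ and $\eps_n'=c_0n^{-\gamma}$. With probability at least $1-\eta$, for every $\hu_1$ with $\|\hu_1-m_{\Pi_1}\|\le Mn^{-\alpha}$,
\[
 \sup_{t\ge1}\ \sup_{\ty_1,\dots,\ty_t\in\cY}\ \|\hm_t-m_{\mu_t}\|_\Hx\le Kn^{-\gamma}.
\]
If $\alpha<1/2$, one can take $c_0=1$.
\end{thm}

For $\omega=0$ there is no additional restriction on $\alpha$, so any number of updates has the rate of \eq{eq:mean} for one update. If moreover $\tau=1$, $\sigma\ge1/2$ and $\alpha\ge(\nu+1-\sigma)/(2\nu+1+\theta)$, then $\gamma=\gamma_*$. This threshold on $\alpha$ is below $1/2$. The next theorem shows that the exponent $\gamma_*$ cannot be improved at any time, even if the initial prior is known.

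\begin{thm}\label{thm:filterlower}
Take the spaces and kernels of \eq{eq:linear}. There are $M,c>0$ such that for all $n,t\ge1$ and every estimator $\tilde m_t$ computed from the training data, $m_{\Pi_1}$ and $\ty_1,\dots,\ty_t$, there is a model satisfying (F) with $q_0=1$ for which
\[
 \sup_{\ty_1,\dots,\ty_t}\|\tilde m_t-m_{\mu_t}\|_\Hx\ge cn^{-\gamma_*}
\]
with probability at least $1/8$.
\end{thm}

\subsection{Discussion concerning the assumptions}

Uniformity in time does not require smoothness of the likelihood in $x$. Take $\omega=\theta=1$ and $\tau=\sigma=1/2$, and let $\Pi_1$ dominate a positive multiple of $P_X$. Then (L), (E) and the third part of (F) hold automatically. With the range conditions $\beta=1/2$ and $\nu=2$ of \cite{FSG}, the choice $\alpha=15/46$ gives the rate $n^{-4/23}$ at all times. This is faster than the best rate, $n^{-4/27}$, that \cite[Theorem 3.5]{FSG} gives for one update.

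The results have the following limits. We do not claim optimality for $\sigma<1/2$, or for the filter when $\gamma<\gamma_*$. The regularization constants depend on the exponents, as they do in \cite{FSG}. The lower bound on $q$ is the usual mixing condition of time-uniform filtering theory, and it is mainly suited to compact state spaces. Finally, the existence of $D$ forces $\Hx$ to contain the constants, since $D^*m_{P_X}=1$. A Gaussian kernel therefore needs an added constant.

\section{Example: smooth models with Sobolev kernels}
\label{sec:example}

Let $\cX$ and $\cY$ be tori of dimensions $d$ and $d'$. Take translation invariant kernels with Fourier coefficients proportional to $(1+|j|^2)^{-s}$ and $(1+|j|^2)^{-s'}$, where $s>d/2$ and $s'>d'/2$. Then $\Hx$ and $\Hy$ are the Sobolev spaces $H^s$ and $H^{s'}$.

\begin{prop}\label{prop:example}
Suppose that the Lebesgue densities of $P_X$ and $P_{Y|x}$, and the transition density $q$, are positive and $C^\infty$ in all variables. Let $\nu=2$ and $\theta=d'/(2s')$.
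\begin{enumerate}
\item[(a)] Conditions (S), (L$^*$) and (E) hold, with a common $M$, for all $\|f\|\le1$ and all priors whose mass lies in a given compact subset of $(0,\infty)$. Moreover, $a_\Pi(\eps)=O(\eps^{1/2-d/(4s)})$ uniformly over probabilities $\Pi$.
\item[(b)] If $\Pi_1$ has a density in $H^s$, then (F) holds with $\beta=\omega=0$ and $\tau=\sigma=1$.
\end{enumerate}
\end{prop}

By (a) and Theorem \ref{thm:rough}, KBR converges at a polynomial rate uniformly over all prior probabilities, including discrete ones, when \eq{eq:prior} holds. For the filter, take $\alpha=\gamma_*=2/(5+\theta)$ in Theorem \ref{thm:filter}. Then
\[
 \eps_n=\eps_n'=\delta_n=n^{-2/(5+\theta)},
\]
so \eq{eq:filter} is exactly the filter of \cite{FSG}. Its error is $O_p(n^{-2/(5+\theta)})$ uniformly in time and in the observations. The exponent exceeds $1/3$ in every dimension.

\section{Proofs}
\label{sec:proof}

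We use the operator approach to kernel regression of \cite{CDV,SmaleZhou}. To handle the indefinite operator $\hA$, we write \eq{eq:KBR} through an imaginary shift of the spectrum, a classical device for self-adjoint ill-posed equations. The principle that a smooth integrand compensates for inaccurate weights, and the comparison argument for Theorem \ref{thm:rough}(b), come from the analysis of kernel mean matching \cite{YuSzepesvari}.

We write $\eps=\eps_n$, $\lambda=\delta_n^{1/2}\le1$ and $A_\lambda=A+\lambda I$. The constant $K$ may change from line to line, while numbered constants are fixed within a proof. The first lemma concerns the weights.

\begin{lma}\label{lma:weights}
Let $m,\hm\in\Hx$ and $\hw=(\hC+\eps I)^{-1}\hm$, and suppose that $\|\hC-C\|\le K_1\eps$. Then
\begin{align}
 \|\hw\|&\le(1+K_1)\bigl(\|(C+\eps I)^{-1}m\|+\|\hm-m\|/\eps\bigr),\label{eq:wnorm}\\
 \hw&=(C+\eps I)^{-1}\{\hm-(\hC-C)\hw\}.\label{eq:wid}
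\end{align}
\end{lma}
\begin{proof}
Since $\hC\ge0$, the operator $(\hC+\eps I)^{-1}(C+\eps I)=I+(\hC+\eps I)^{-1}(C-\hC)$ has norm at most $1+K_1$. Applying it to $(C+\eps I)^{-1}\hm$ gives \eq{eq:wnorm}. \eq{eq:wid} is a rearrangement of $(\hC+\eps I)\hw=\hm$.
\end{proof}

The second lemma controls the sampling error on an event that does not involve the prior.

\begin{lma}\label{lma:sampling}
Assume (D). With high probability, $\|\hC-C\|\le Kn^{-1/2}$ and
\begin{equation}\label{eq:sampling}
 |(P_n-P)[u\varphi g]|\le Kn^{-1/2}\lambda^{-\theta/2}\,\|u\|\,\|A_\lambda^{1/2}g\|
\end{equation}
for all priors satisfying (E), all $\|f\|\le1$, and all $u\in\Hx$, $\varphi\in\cF_f$, $g\in\Hy$.
\end{lma}
\begin{proof}
Let $J=(B+\lambda I)^{-1/2}$ if $\theta<1$, and $J=\lambda^{-1/2}I$ if $\theta=1$. In both cases (E) gives
\begin{equation}\label{eq:J}
 E\|Jk_Y\|^2\le M\lambda^{-\theta},\qquad \|J^{-1}g\|^2\le M\|A_\lambda^{1/2}g\|^2 .
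\end{equation}
Put $\Psi(x,y)=(k_x\oplus k_y)\otimes Jk_y$. Each $\varphi\in\cF_f$ has the form $\la\varphi^\oplus,k_x\oplus k_y\ra$, where $\varphi^\oplus$ is $f\oplus0$ or $0\oplus g'$ and has norm at most one. Hence
\[
 (P_n-P)[u\varphi g]=\bigl\la u\otimes\varphi^\oplus\otimes J^{-1}g,\ (P_n-P)[k_x\otimes\Psi]\bigr\ra .
\]
The assertion follows from \eq{eq:var} and Markov's inequality, applied to $k_x\otimes\Psi$ and to $k_x\otimes k_x$.
\end{proof}

The third lemma is a deterministic bound for the conditioning step. For $s\in\{0,1/2\}$, define
\begin{align*}
 \Delta_s&=\max\bigl\{\|A_\lambda^{s-1}(\hb-b)\|,\ \|A_\lambda^{s-1}(\hA-A)\|\bigr\}\\
 &=\sup\bigl\{|(\hQ-Q)[\varphi g]|:\ \varphi\in\cF_f,\ \|A_\lambda^{1-s}g\|\le1\bigr\}.
\end{align*}
The two expressions agree because $\la g,\hb-b\ra=(\hQ-Q)[fg]$ and $\la g,(\hA-A)g'\ra=(\hQ-Q)[g'g]$.

\begin{lma}\label{lma:conditioning}
Assume (S), $\Pi(\cX)\le M$ and $\Delta_0\le1/4$. If $s\in\{0,1/2\}$ and $\nu+s\le2$, then
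\[
 \|A^s(\hh-h)\|\le K(\Delta_s+\lambda^{\nu+s}),
\]
where $K$ depends only on $M$.
\end{lma}
\begin{proof}
In the complexification of $\Hy$, let
\[
 z=(\hA+i\lambda I)^{-1}\hb,\qquad z_0=(A+i\lambda I)^{-1}b .
\]
The inverses exist because $\hA$ and $A$ are self-adjoint. Since $\mathrm{Re}\,(t+i\lambda)^{-1}=t/(t^2+\lambda^2)$ for real $t$, we have $\mathrm{Re}\,z=\hh$. From $(A+i\lambda I)z=\hb-(\hA-A)z$ we obtain
\begin{equation}\label{eq:z}
 z-z_0=(A+i\lambda I)^{-1}\{(\hb-b)-(\hA-A)z\}.
\end{equation}
As $t+\lambda\le\sqrt2\,|t+i\lambda|$ for $t\ge0$, it follows that
\begin{equation}\label{eq:zbound}
 \|A_\lambda^s(z-z_0)\|\le\sqrt2\,\Delta_s(1+\|z\|).
\end{equation}
We have $b=Ah$ and $\|A\|\le M$, so $\|z_0\|\le\|h\|\le M^3$. \eq{eq:zbound} with $s=0$ gives $\|z\|\le M^3+(1+\|z\|)/2$, and hence $\|z\|\le2M^3+1$.

Next, $\mathrm{Re}\,z_0-h=-\lambda^2(A^2+\lambda^2I)^{-1}A^\nu w'$. For $t\ge0$ and $0\le c\le2$ we have $\lambda^2t^c/(t^2+\lambda^2)\le\lambda^c$. Therefore
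\begin{equation}\label{eq:bias}
 \|A^s(\mathrm{Re}\,z_0-h)\|\le M\lambda^{\nu+s}.
\end{equation}
Eqs.~(\ref{eq:zbound}) and (\ref{eq:bias}) prove the lemma.
\end{proof}

We can now prove the upper bounds for one update.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The choices of $\eps$ and of $\lambda=n^{-\gamma/\nu}$ give
\begin{equation}\label{eq:balance}
 n^{-1/2}\le n^{-\alpha}=\eps^{1+\beta},\qquad
 n^{-1/2}\lambda^{-(1+\theta)/2}\le\lambda^\nu,\qquad
 \eps^{\beta+\tau}\lambda^{\sigma-1}\le\lambda^\nu .
\end{equation}
The last two inequalities follow from $\gamma\le\gamma_*$ and $\gamma\le\kappa\alpha$. We work on the event of Lemma \ref{lma:sampling}; the rest of the proof is deterministic.

By (P), $m_\Pi=Cr$ and $\Pi(\cX)\le\|r\|\le M$. Thus \eq{eq:wnorm} gives $\|\hr\|\le K$. By \eq{eq:wid},
\[
 \hr-r=(C+\eps I)^{-1}\{\hm-m_\Pi-(\hC-C)\hr-\eps C^\beta w\}.
\]
Since $\|C^c(C+\eps I)^{-1}\|\le\eps^{c-1}$ for $0\le c\le1$, and $\beta+\tau\le1$, we get
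\begin{equation}\label{eq:rho}
 \|C^\tau(\hr-r)\|\le K\eps^{\tau-1}n^{-\alpha}+M\eps^{\beta+\tau}\le K\eps^{\beta+\tau}.
\end{equation}
Because $Q=rP$,
\begin{equation}\label{eq:split}
 (\hQ-Q)[\varphi g]=(P_n-P)[\hr\varphi g]+P[(\hr-r)\varphi g].
\end{equation}
We bound the first term by \eq{eq:sampling}, and the second by (L) and \eq{eq:rho}. Suppose that $s+\sigma\le1$ and $\|A_\lambda^{1-s}g\|\le1$. Then $\|A_\lambda^{1/2}g\|\le\lambda^{s-1/2}$ and $\|A^\sigma g\|\le\lambda^{s+\sigma-1}$, so
\begin{equation}\label{eq:Delta}
 \Delta_s\le K\lambda^s\bigl(n^{-1/2}\lambda^{-(1+\theta)/2}+\eps^{\beta+\tau}\lambda^{\sigma-1}\bigr).
\end{equation}
By \eq{eq:balance}, $\Delta_s\le K\lambda^{\nu+s}$. In particular $\Delta_0\le1/4$ for $n\ge n_0$. Lemma \ref{lma:conditioning} with $s=0$ gives the first assertion. With $s=1/2$ it gives the second, as $\|A^{1/2}g\|=\|g\|_{L^2(Q_\cY)}$.
\end{proof}

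\begin{proof}[Proof of Theorem \ref{thm:point}]
Now $n^{-1/2}\le\lambda^{\nu+1/2}$ and $\eps^{\beta+\tau}\lambda^{\sigma-1}\le\lambda^\nu$. On the event of Lemma \ref{lma:sampling}, the bound $\|\hr\|\le K$ and Eqs.~(\ref{eq:rho})--(\ref{eq:Delta}) hold as before. Thus $\Delta_0\le K\lambda^{\nu-\theta/2}\le1/4$ for $n\ge n_0$, and the proof of Lemma \ref{lma:conditioning} gives $\|z\|\le K$.

Let $g_y=(A+i\lambda I)^{-1}k_y$, a nonrandom complex function on $\cY$. Evaluating \eq{eq:z} at $y$ gives
\[
 z(y)-z_0(y)=(\hQ-Q)[(f-z)g_y].
\]
Each of $g=\mathrm{Re}\,g_y$ and $g=\mathrm{Im}\,g_y$ satisfies
\[
 \|A^\sigma g\|\le\lambda^{\sigma-1},\qquad P_Y[g^2]\le M\|A^{1/2}g\|^2\le M/\lambda .
\]
Apply \eq{eq:var} to $(x,y')\mapsto g(y')\,k_x\otimes(k_x\oplus k_{y'})$. With high probability, $|(P_n-P)[u\varphi g]|\le K(n\lambda)^{-1/2}\|u\|$ for both choices of $g$ and all $u\in\Hx$, $\varphi\in\cF_f$. Splitting $z$ into real and imaginary parts and using \eq{eq:split}, (L) and \eq{eq:rho}, we obtain
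\[
 |z(y)-z_0(y)|\le K\bigl((n\lambda)^{-1/2}+\eps^{\beta+\tau}\lambda^{\sigma-1}\bigr)\le K\lambda^\nu .
\]
\eq{eq:bias} with $s=0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rough}]
In both parts, $n^{-1/2}\lambda^{-(1+\theta)/2}=\lambda^\nu=n^{-\gamma_*}$.

(a) We work on the event of Lemma \ref{lma:sampling}, where $\|\hC-C\|\le K\eps$. Let $e=\|\hm-m_\Pi\|+a_\Pi(\eps)$. By \eq{eq:wnorm}, $\|\hr\|\le Ke/\eps$, and therefore
\[
 \|C\hr-m_\Pi\|=\|\hm-m_\Pi-\eps\hr-(\hC-C)\hr\|\le Ke .
\]
Condition (L$^*$) gives
\[
 (\hQ-Q)[\varphi g]=(P_n-P)[\hr\varphi g]+\la C\hr-m_\Pi,T_{\varphi,g}\ra .
\]
If $\|A_\lambda g\|\le1$, then $\|T_{\varphi,g}\|\le M$. With \eq{eq:sampling} this yields $\Delta_0\le Kn^{-\gamma_*}\|\hr\|+Ke\le Ke$. Lemma \ref{lma:conditioning} applies once this bound is at most $1/4$. The condition in the statement ensures this when its constant $K$ is large enough.

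(b) The vector $(\hr(X_i))_{i\le n}$ minimizes the convex function
\[
 F(w)=\Bigl\|\frac1n\sum_iw_ik_{X_i}-\hm\Bigr\|^2+\frac\eps n\sum_iw_i^2 ,
\]
since its stationarity equations are $(\hC+\eps I)\hr=\hm$ evaluated at the $X_i$. At $w_i=r(X_i)$ we have $F(w)=O_p(n^{-1}+n^{-2\alpha}+\eps)=O_p(n^{-2\alpha})$, because $r\in L^2(P_X)$. Hence
\[
 \|\hC\hr-m_\Pi\|=O_p(n^{-\alpha}),\qquad P_n[\hr^2]=O_p(1).
\]
With $\Psi_i=\Psi(X_i,Y_i)$ as in Lemma \ref{lma:sampling}, let $R=\frac1n\sum_i\hr(X_i)(\Psi_i-E[\Psi_i|X_i])$. Then
\[
 (\hQ-Q)[\varphi g]=\la\varphi^\oplus\otimes J^{-1}g,R\ra+\la\hC\hr-m_\Pi,T_{\varphi,g}\ra .
\]
Given $\hm$ and $X_1,\dots,X_n$, the summands of $R$ are independent and centered, and $E[\|\Psi_i\|^2|X_i]\le2M^2\lambda^{-\theta}$. The conditional expectation of $\|R\|^2$ is thus at most $2M^2\lambda^{-\theta}P_n[\hr^2]/n$. By \eq{eq:J}, $\Delta_0=O_p(n^{-\gamma_*}+n^{-\alpha})$, and Lemma \ref{lma:conditioning} gives the claim.
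\end{proof}

For the filter we need the contraction of the exact recursion in Hilbert's projective metric \cite{AtarZeitouni,LeGlandOudjane}. We include a proof of the form that we use. Write $\osc\psi=\sup\psi-\inf\psi$. Under (F), $q(x'|x)\le\|Dk_x\|\le M$, and
\[
 Dm_\mu=\int q(\cdot|x)\,d\mu(x)\ge q_0
\]
for every probability $\mu$.

\begin{lma}\label{lma:stability}
Assume (F). Let $\mu$ and $\mu'\propto e^\psi\mu$ be probabilities, with $\psi$ bounded. Then
\[
 \|m_{\mu'}-m_\mu\|\le\osc\psi,\qquad
 \osc\log\frac{Dm_{\mu'}}{Dm_\mu}\le\Bigl(1-\frac{q_0}{M}\Bigr)\osc\psi .
\]
\end{lma}
\begin{proof}
For $0\le s\le1$, define probabilities $\mu^s\propto e^{s\psi}\mu$ and $\mu^{s,x'}\propto q(x'|\cdot)\mu^s$. If $\|f\|\le1$, then $|\frac{d}{ds}\mu^s[f]|=|\mathrm{Cov}_{\mu^s}(f,\psi)|\le\osc\psi$. This proves the first inequality. Next,
\[
 \frac{d}{ds}\log (Dm_{\mu^s})(x')=\mu^{s,x'}[\psi]-\mu^s[\psi].
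\]
Every $\mu^{s,x'}$ dominates $(q_0/M)\mu^s$, so the oscillation of the right hand side in $x'$ is at most $(1-q_0/M)\osc\psi$. Integration in $s$ proves the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:filter}]
{\em Step 1: the event and the constants.} On functions of mean zero in $L^2(P_X)$, the transition operator $\mathsf T$ has the kernel $q-q_0$. This kernel is nonnegative and integrates to $1-q_0$ in each variable, so $\mathsf T$ has norm at most $1-q_0$ there. Let $V_i=(X_i,Y_i,X_{i+1})$. For centered $\varphi$, put $\varphi_0(x)=E[\varphi(V_1)|X_1=x]$. For $j\ge1$, the Markov property gives
\[
 |E[\varphi(V_1)\varphi(V_{1+j})]|=|E[\varphi(V_1)(\mathsf T^{j-1}\varphi_0)(X_2)]|\le(1-q_0)^{j-1}E[\varphi(V_1)^2].
\]
Thus (D) holds for the triples $V_i$, with the constant $1+2/q_0$. Choose $K_1$ so that, with probability at least $1-\eta/2$,
\[
 \|\hC-C\|\le K_1n^{-1/2},\qquad\|\hC_+-C_+\|\le K_1n^{-1/2}.
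\]
Set $K_2=K_1(1+K_1)M$ and $M'=\max\{M,1+2/q_0,2K_2\}$. Apply Theorem \ref{thm:main} with $M'$ and $\eta/2$, and call its constant $K_3\ge1$. Let $c_0=K_3$ if $\alpha=1/2$, and $c_0=1$ otherwise. In both cases $K_3c_0^{-1}n^{-1/2}\le n^{-\alpha}$ for large $n$.

We work on the intersection of the two events and fix $\hu_1$ and the observations. No constant below, and no requirement on $n$, depends on these or on $t$.

{\em Step 2: comparison priors.} We construct $\bar\Pi_t\in\cP$ by induction so that
\begin{equation}\label{eq:induction}
 \|\hu_t-m_{\bar\Pi_t}\|\le M'n^{-\alpha}.
\end{equation}
Start with $\bar\Pi_1=\Pi_1$. Suppose \eq{eq:induction} holds at time $t$. Let $\bar\mu_t=\bar\Pi_t^{\ty_t}$, with kernel mean $\bar m_t$. Although $\bar\Pi_t$ depends on the sample, Theorem \ref{thm:main} holds for all members of $\cP$ at once, and it gives
\begin{equation}\label{eq:local}
 \|\hm_t-\bar m_t\|\le K_3n^{-\gamma}.
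\end{equation}
Let $\hw=(\hC+\eps_n'I)^{-1}\hm_t$. By (F), $\bar m_t=C^{1-\omega}w$ with $\|w\|\le M$. Since $\eps_n'\ge n^{-\gamma}\ge n^{-1/2}$, \eq{eq:wnorm} gives $\|\hw\|\le(1+K_1)(Mn^{\omega\gamma}+K_3/c_0)$. Using $\alpha+\omega\gamma\le1/2$, we obtain
\begin{equation}\label{eq:feedback}
 K_1n^{-1/2}\|\hw\|\le K_2\bigl(n^{\omega\gamma-1/2}+K_3c_0^{-1}n^{-1/2}\bigr)\le M'n^{-\alpha}.
\end{equation}
Put $v=C\hw$. By \eq{eq:wid},
\[
 v=C(C+\eps_n'I)^{-1}(\bar m_t+e),\qquad e=\hm_t-\bar m_t-(\hC-C)\hw .
\]
Eqs.~(\ref{eq:local}) and (\ref{eq:feedback}), together with $\gamma\le\alpha$, give $\|e\|\le(K_3+M')n^{-\gamma}$. Hence $\|v\|\le2$ for large $n$, and
\begin{equation}\label{eq:predict}
 \|Dv-D\bar m_t\|\le M\bigl(\|e\|+\eps_n'\|(C+\eps_n'I)^{-1}Cw\|\bigr)\le K_4n^{-\gamma},
\end{equation}
where $K_4=M(K_3+M'+c_0M)$. As $D\bar m_t\ge q_0$, we have $Dv\ge q_0/2$ for large $n$. Thus $\bar\Pi_{t+1}:=(Dv)P_X$ belongs to $\cP$, and its kernel mean is $CDC\hw$.

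Now $E[k_{X_2}|X_1=x]=CDk_x$, so $C_+=CDC$. Therefore
\[
 \hu_{t+1}-m_{\bar\Pi_{t+1}}=(\hC_+-C_+)\hw ,
\]
and \eq{eq:feedback} proves \eq{eq:induction} at time $t+1$. The error of order $n^{-\gamma}$ made by the update has been absorbed into the choice of $\bar\Pi_{t+1}$, which is why the exponent does not deteriorate.

{\em Step 3: comparison with the exact filter.} The exact priors $\Pi_{t+1}=(Dm_{\mu_t})P_X$ also belong to $\cP$. Write $\bar\Pi_t=e^{\psi_t}\Pi_t$, where $\psi_1=0$ and, with the $v$ of time $t$,
\[
 \psi_{t+1}=\log\frac{Dv}{D\bar m_t}+\log\frac{D\bar m_t}{Dm_{\mu_t}} .
\]
By \eq{eq:predict}, the first term is at most $2K_4n^{-\gamma}/q_0$ in absolute value. Since $\bar\mu_t\propto e^{\psi_t}\mu_t$, Lemma \ref{lma:stability} gives
\[
 \osc\psi_{t+1}\le(1-q_0/M)\osc\psi_t+4K_4n^{-\gamma}/q_0 .
\]
Consequently $\|\bar m_t-m_{\mu_t}\|\le\osc\psi_t\le4MK_4q_0^{-2}n^{-\gamma}$ for every $t$. Adding \eq{eq:local} proves the theorem.
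\end{proof}

We turn to the lower bounds. We use Assouad's lemma \cite[Theorem 2.12]{Tsybakov} in the following form. If laws indexed by $\{\pm1\}^N$ are within total variation distance $1/2$ whenever their indices differ in one coordinate, then every estimator of the index has expected Hamming error at least $N/4$ for some index.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Rescaling the kernels and $f$ changes only $M$ and $c$. We therefore work with the kernels $1+x\cdot x'$ and $1+y\cdot y'$, and with $f=x_1$. The constant function and the coordinate functions are then orthonormal bases of the RKHSs. Each exponent is a minimum of two terms, and we give one construction for each term.

{\em The sampling term.} Let $0<\lambda\le1$, and let $N$ be an integer with $1\le N\le\lambda^{-\theta}$ and $n\lambda^{2\nu+1}\le2N$. Let $Y=0$ with probability $1-N\lambda$. Otherwise let $Y$ be uniform on $\{\pm N^{-1/2}\}^N$, placed in the first $N$ coordinates. Let $X=(\chi,0)$ with $\chi\in\{\pm1\}$ and
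\[
 E[\chi|Y=y]=h_\xi(y)=v_\xi\cdot y,\qquad v_\xi=\frac{\lambda^\nu\xi}{8\sqrt N},\qquad \xi\in\{\pm1\}^N .
\]
For every $\xi$, the sign $\chi$ is uniform. Take $\Pi=P_X$ and $\hm=m_\Pi$, so that $h=h_\xi$.

We have $C=\mathrm{diag}(1,1,0)$. The operator $A=B$ has eigenvalue $1$ on the constants, $\lambda$ on $y_1,\dots,y_N$, and $0$ on the other coordinates. This gives (P) and (S). It gives (E) because $N\lambda/(\lambda+t)\le\lambda^{1-\theta}/(\lambda+t)\le t^{-\theta}$. In the first $N$ coordinates,
\[
 E[Y]=0,\quad E[\chi Y]=\lambda v_\xi,\quad E[YY^T]=\lambda I_N,\quad E[\chi YY^T]=0 .
\]
Hence $|E[u\varphi]|\le K\|Cu\|$ and $\|E[u\varphi Y]\|\le K\lambda\|Cu\|$ for $u\in\Hx$ and $\varphi\in\cF_f$. This is (L) with $\tau=\sigma=1$, and it implies (L) for all smaller exponents. The same computations show that $(\Pi,f)$ is admissible for every $\|f\|\le1$, since $f(X)$ is a linear combination of $1$ and $\chi$.

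For two signs with means $m,m'\in[-1/2,1/2]$, the Kullback--Leibler divergence is at most $\frac43(m-m')^2$. If $\xi$ and $\xi'$ differ in one coordinate, the divergence between the laws of the samples is thus at most $\frac43n\lambda^{2\nu+1}/(16N)\le1/6$. By Pinsker's inequality, Assouad's lemma applies. For some $\xi$, any given estimator of $\xi$ therefore has Hamming error at least $N/8$ with probability at least $1/8$.

If $\xi$ and $\xi'$ have Hamming distance $H$, then
\[
 \|h_\xi-h_{\xi'}\|_{L^\infty(Q_\cY)}=\frac{\lambda^\nu H}{4N},\qquad
 \|h_\xi-h_{\xi'}\|_{L^2(Q_\cY)}=\frac{\lambda^{\nu+1/2}}{4}\sqrt{\frac HN}.
\]
Estimate $\xi$ by the index whose $h_\xi$ is nearest to $\tilde h$ in the norm considered. The triangle inequality gives the lower bounds $c\lambda^\nu$ and $c\lambda^{\nu+1/2}$, respectively. The choice $\lambda=n^{-1/(2\nu+1+\theta)}$, $N=\lfloor\lambda^{-\theta}\rfloor$ yields the first terms of $\gamma$ and $\gamma_2$. The choice $\lambda=n^{-1/(2\nu+1)}$, $N=1$, with distance measured at the atom $e_1$, yields the first term of $\gamma_0$.

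{\em The prior term.} Let $\eps=n^{-\alpha/(1+\beta)}$, and let $\lambda$ be either $\eps^{(\beta+\tau)/(\nu+1-\sigma)}$ or $1$. Put
\[
 \lambda'=\max\{\eps,\lambda\},\qquad a=\sqrt{\eps/\lambda'},\qquad \varrho=\eps^\tau\lambda^{\sigma-1}/a .
\]
If $\eps\le\lambda$, then $\varrho=\eps^{\tau-1/2}\lambda^{\sigma-1/2}\le1$. Otherwise $\varrho=\eps^{(\tau\nu-\beta(1-\sigma))/(\nu+1-\sigma)}\le1$, because $\tau\ge\beta$ and $\nu\ge1-\sigma$. Let $(\chi,\phi,\psi)\in\{\pm1\}^3$ have probabilities $(1+\varrho\chi\phi\psi)/8$; these signs are uniform and pairwise independent. Let $U$ be uniform on $[0,1]$ and independent of them. Define $P$ by
\[
 X=\bigl(\chi,\ a\phi\,\mathbf 1\{U\le\lambda'\}\bigr),\qquad Y=\psi\,\mathbf 1\{U\le\lambda\}\,e_1 .
\]
Then $C=\mathrm{diag}(1,1,\eps)$. Consider the two priors with densities
\[
 r_\pm=1\pm\eps^\beta x_2=C^\beta(1\pm x_2)\ge0 .
\]
They satisfy (P), and their kernel means are $1\pm n^{-\alpha}x_2$. So $\hm=m_{P_X}=1$ satisfies \eq{eq:prior} for both.

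Since $\phi$ is independent of $(\psi,U)$, both priors give $Q_\cY=P_Y$. Thus $A=B$ has the nonzero eigenvalues $1$ and $\lambda$, and (E) holds. From $E[\chi|\psi,U]=0$ and $E[\chi\phi|\psi,U]=\varrho\psi$ we find
\[
 h_\pm(y)=\pm\eps^\beta a\varrho\,y_1=\pm\eps^{\beta+\tau}\lambda^{\sigma-1}y_1 .
\]
The coefficient is at most $\lambda^\nu$ in absolute value, which gives (S).

It suffices to check (L) for $u\in\{1,x_1,x_2\}$, $\varphi\in\{x_1,1,y_1\}$ and $g\in\{1,y_1\}$. If $u\ne x_2$ and $g=1$, the moment is at most $1=\|C^\tau u\|\|A^\sigma g\|$ in absolute value. Among the remaining triples $(u,\varphi,g)$, only two have a nonzero moment. The triple $(1,y_1,y_1)$ gives $\lambda\le\lambda^\sigma$, and $(x_2,x_1,y_1)$ gives $a\varrho\lambda=\eps^\tau\lambda^\sigma$. So (L) holds.

The input of $\tilde h$ has the same law under the two priors. For one of them, the error is therefore at least half the distance between $h_+$ and $h_-$, with probability at least $1/2$. For the first choice of $\lambda$, half the distance at the atom $e_1$ is $\lambda^\nu=n^{-\kappa\alpha}$. For $\lambda=1$, half the distance in $L^2(Q_\cY)$ is $\eps^{\beta+\tau}$. These give the second terms of $\gamma$, $\gamma_0$ and $\gamma_2$.
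\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:filterlower}]
Use the first construction above, with $\lambda=n^{-1/(2\nu+1+\theta)}$ and $N=\lfloor\lambda^{-\theta}\rfloor$. Let $q\equiv1$ and $\Pi_1=P_X$, and take $p(y|x)=1+x_1h_\xi(y)$ as the density with respect to $P_Y$. Then $Dv=\la1,v\ra1$, so $\|Dv\|\le K\|Cv\|$. The class $\cP$ consists of multiples of $P_X$ by factors between $1/2$ and an absolute constant. Such factors change the constants in admissibility by bounded amounts. The posterior densities $1+x_1h_\xi(y)$ are bounded in $\Hx$. Hence (F) holds for every $\omega$.

In this model the training pairs are i.i.d., $X_{n+1}$ carries no information on $\xi$, and $\mu_t[x_1]=h_\xi(\ty_t)$. Fix $\ty_1,\dots,\ty_{t-1}$, and apply the $L^\infty$ bound of the first construction to the estimator $\ty_t\mapsto\la x_1,\tilde m_t\ra$.
\end{proof}

It remains to verify the example. In the next proof the constants may depend on the model.

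\begin{proof}[Proof of Proposition \ref{prop:example}]
(a) Let $G$ be convolution with $k_\cY$. It is an isomorphism from $H^t$ onto $H^{t+2s'}$ for every real $t$. Let $q_\cY(y)=\int p(y|x)\,d\Pi(x)$. The functions $q_\cY$, $1/q_\cY$ and $h=q_\cY^{-1}\int f(x)p(\cdot|x)\,d\Pi(x)$ are bounded in every $C^k$, uniformly in $\Pi$ and $f$. Since $Ag=G(q_\cY g)$, the operator $A$ is also an isomorphism from $H^t$ onto $H^{t+2s'}$, with uniform bounds. As $h$ is bounded in $H^{5s'}$, (S) holds with $\nu=2$. We also get $\|g\|_{H^{-s'}}\le K\|Ag\|_\Hy$.

If $g'=1$ or $\|g'\|_\Hy\le1$, then for every multi-index $k$,
\[
 \Bigl|\partial_x^k\int g(y)g'(y)p(y|x)\,dy\Bigr|\le\|g\|_{H^{-s'}}\|g'\partial_x^kp(\cdot|x)\|_{H^{s'}}\le K_k\|Ag\|_\Hy .
\]
Smooth functions are multipliers of $H^s$, so (L$^*$) follows for both $\varphi=f$ and $\varphi=g'$.

The densities of $P_Y$ and $Q_\cY$ are bounded above and below, so $B\le KA$ and $B\le KG$ on $\Hy$. Condition (E) follows from
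\begin{equation}\label{eq:sum}
 \sum_{j\in\mathbb Z^{d'}}\frac{1}{1+t(1+|j|^2)^{s'}}\le Kt^{-d'/(2s')}\qquad(0<t\le1).
\end{equation}
For a probability $\Pi$, we have $a_\Pi(\eps)^2\le\eps\sup_x\la k_x,(C+\eps I)^{-1}k_x\ra$. The operator $C$ dominates a positive multiple of convolution with $k_\cX$. By Fourier expansion and \eq{eq:sum} with $(d,s)$ in place of $(d',s')$, the supremum is at most $K\eps^{-d/(2s)}$.

(b) Define $(Dv)(x')=\la v,q(x'|\cdot)\ra$. The map $x'\mapsto q(x'|\cdot)$ is smooth with values in $H^s$, so $D$ is bounded on $H^s$, and $Dk_x=q(\cdot|x)$. Take $q_0=\min q$. The members of $\cP$ have mass bounded below, and their densities $r$ with respect to $P_X$ are bounded in $H^s$. This gives (P) with $\beta=0$, and (a) gives the rest of admissibility. Finally, $m_{\Pi^y}=Cw$ with $w=r\,p(y|\cdot)/q_\cY(y)$, which is bounded in $H^s$ uniformly in $\Pi$ and $y$.
\end{proof}

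\end{document}
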